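# Limit points of difference quotients of optimal controls for semilinear elliptic equations: a quasianalytic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider box constrained tracking problems for a monotone semilinear elliptic equation with analytic nonlinearity $\phi$, in dimension $n\le 3$. Under the second order sufficient condition on the critical cone, Bonnans proved that the difference quotients of the optimal control with respect to the target converge along subsequences. We determine for which Denjoy–Carleman classes of targets the subsequences can be dropped. For a quasianalytic target, strict complementarity holds unless the adjoint state vanishes, and the directional derivative exists. If $\phi(0)=0<\phi''(0)$, and the control cost and the box $[0,b]$ are small enough, every other class contains a counterexample with a polynomial direction and a unique, Lipschitz path of optimal controls. For $n=2,3$, the sets of limit points obtained in this way are, up to bi-Lipschitz homeomorphism, all the continua of Euclidean spaces.

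**Key-words:** Optimal control, sensitivity analysis, second order conditions, strict complementarity, unique continuation, quasianalytic classes.

**AMS subject classifications** 49K40, 49K20, 35B60, 26E10, 90C31.

## 1 Introduction

This paper deals with the dependence of an optimal control on the target of a tracking problem. Bonnans [3], building on [4], showed that positivity of the Hessian on the critical cone makes the difference quotients of the optimal controls relatively compact, and that their limit points solve a quadratic subproblem. A directional derivative follows if the subproblem has only one solution, as happens under coercivity on a subspace [13, 16]. We ask whether the condition on the cone is enough when the data are smooth and the perturbed problems have unique solutions. We work with box constraints, an analytic nonlinearity $\phi$ and dimension $n\le3$; the setting is given in section 2.

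In section 3 we show that the answer is positive for analytic, and more generally quasianalytic, targets. Every stationary control with nonzero adjoint state is then strictly complementary, a property that is usually taken as a hypothesis (e.g. [5]). For such targets the conditions on the cone and on the subspace therefore coincide.

Section 4 contains the main result: the answer is negative in every non-quasianalytic class, for instance in every Gevrey class of order greater than one. We assume there that $\phi(0)=0<\phi''(0)$, as for $\phi(y)=e^y-1$, and that the control cost and the box $[0,b]$ are small. The domain is arbitrary. The optimal control is unique and Lipschitz along a ray of targets, and yet its difference quotients may accumulate at every solution of the subproblem. For $n\ge2$ they may also accumulate exactly on a copy of any prescribed continuum of a Euclidean space.

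In finite dimension, the description of limit points by a subproblem goes back to [10]. There, oscillations are easily written into a smooth cost, for example $(x_1+x_2-t)^2+e^{-1/t^2}(x_1-x_2-\frac t2\sin\log t)^2$ on $\mathbb R^2_+$. They cannot occur for an analytic cost on a polytope, since a path of unique solutions is then subanalytic. In our examples the cost is analytic in the control and the parameter, and the feasible set is a box. The nondifferentiable projections of [12, 15] rely on nonpolyhedric sets. The examples of [6, 14] and [17] concern nonuniqueness and nonexistence of solutions. To our knowledge, neither half of the threshold was known.

## 2 The control problem and its difference quotients

Let $\Omega\subset\mathbb R^n$, $n\le3$, be open, bounded and connected, with $C^2$ boundary. Let $\phi:\mathbb R\to\mathbb R$ be real analytic and nondecreasing, $N>0$, and $-\infty\le a<b\le+\infty$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\Omega)$. For $u,\tau\in L^2(\Omega)$, the state $y_u$ and the adjoint state $p(u,\tau)$ are the solutions in $H^2(\Omega)\cap H^1_0(\Omega)$ of

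$$-\Delta y+\phi(y)=u,\qquad -\Delta p+\phi'(y)p=y-\tau. \tag{2.1}$$

By the implicit function theorem they are $C^\infty$ functions of $(u,\tau)$, with derivatives bounded on bounded sets. Recall that $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$. The problem is

$$(P_\tau)\qquad \operatorname*{Min}_u\ F(u,\tau):=\tfrac12\|y_u-\tau\|_2^2+\tfrac N2\|u\|_2^2;\qquad a\le u\le b.$$

It has solutions [3, Theorem 2.1], and they are *stationary*:

$$u=\max(a,\min(-p(u,\tau)/N,\,b)). \tag{2.2}$$

Let $\bar u$ be stationary for $\bar\tau$, with state $\bar y$ and adjoint state $\bar p$. Let $L:=-\Delta+\phi'(\bar y)$ with Dirichlet conditions, and set

$$W:=1-\bar p\,\phi''(\bar y),\qquad T:=-N^{-1}L^{-1}WL^{-1},\qquad Q(v):=N\langle v-Tv,v\rangle .$$

The operator $T$ is symmetric, and compact from $L^2(\Omega)$ into $C(\bar\Omega)$. The form $Q$ is the Hessian of $F(\cdot,\bar\tau)$ at $\bar u$. The derivative of $-p/N$ in the direction $(v,\eta)$ is $Tv+f$, where $f:=N^{-1}L^{-1}\eta$.

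Let $V(\bar u)$ be the space of $v\in L^2(\Omega)$ that vanish where $\bar p+N\bar u\ne0$. The critical cone $C(\bar u)$ consists of the $v\in V(\bar u)$ such that $v\ge0$ where $\bar u=a$ and $v\le0$ where $\bar u=b$. We distinguish the *cone condition*

$$\exists\alpha>0;\quad Q(v)\ge\alpha\|v\|_2^2\quad\forall v\in C(\bar u), \tag{2.3}$$

which characterizes quadratic growth [3, Theorem 2.3], from the *subspace condition*

$$\exists\alpha>0;\quad Q(v)\ge\alpha\|v\|_2^2\quad\forall v\in V(\bar u). \tag{2.4}$$

Up to a constant, the subproblem of [3] for a direction $\eta\in L^2(\Omega)$ is

$$(SP)\qquad \operatorname*{Min}_v\ Q(v)-2N\langle f,v\rangle;\qquad v\in C(\bar u).$$

Its solution set is denoted $S(SP)$.

**Theorem 2.1** ([3, Theorem 3.1]) *Let $\bar u$ solve $(P_{\bar\tau})$ and satisfy (2.3). Let $t_j\downarrow0$, and let $u_j$ be solutions of $(P_{\bar\tau+t_j\eta})$ converging to $\bar u$ in $L^2(\Omega)$. Then a subsequence of $(u_j-\bar u)/t_j$ converges in $L^2(\Omega)$ to an element of $S(SP)$.*

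A *path* is a continuous map $t\mapsto u_t$ from some interval $[0,t_*]$ into $L^2(\Omega)$, such that $u_0=\bar u$ and $u_t$ solves $(P_{\bar\tau+t\eta})$. We denote by $\mathcal D$ the set of limit points of $v_t:=(u_t-\bar u)/t$ as $t\downarrow0$. A *continuum* is a nonempty compact connected set.

**Proposition 2.1** *Under (2.3), the set $\mathcal D$ of a path is bi-Lipschitz homeomorphic to a continuum of some $\mathbb R^m$. Under (2.4) it is a single point, and the path has a right derivative at $0$.*

**Proof.** By Theorem 2.1 and continuity, the closures of $\{v_t;\ 0<t\le s\}$ are nested continua. Their intersection $\mathcal D\subset S(SP)$ is a continuum.

Let $d$ be the difference of two solutions of $(SP)$. Adding their first order conditions gives $Q(d)\le0$. Let $\Pi$ be the finite rank spectral projection of $T$ associated with the eigenvalues $\ge1/2$. Then
$$\|d\|_2^2\le\langle Td,d\rangle\le\tfrac12\|d\|_2^2+\|T\|\,\|\Pi d\|_2^2,$$
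so $\Pi$ is bi-Lipschitz on $S(SP)$. Under (2.4), $Q(d)\le 0$ forces $d=0$. ■

### 2.1 Classes of targets

Let $M=(M_l)_{l\ge0}$ be a sequence such that $M_0=1$, $M_l/l!$ is nondecreasing and logarithmically convex, and $M_{l+1}\le C^{l+1}M_l$ for some $C$. For $O$ open, $C^M(O)$ is the set of smooth functions $g$ such that, on each compact subset, $|D^\alpha g|\le R^{|\alpha|+1}M_{|\alpha|}$ for some $R$ and all $\alpha$.

This class contains the analytic functions. It is stable under products, differentiation, composition, local inversion of maps, and division by a coordinate when the quotient is smooth [2]. It is *quasianalytic* if a member with zero Taylor series at a point vanishes near that point. By the Denjoy–Carleman theorem [11, Theorem 1.3.8], this holds if and only if $\sum M_{l-1}/M_l=\infty$.

Let $X$ be the Banach space of smooth functions on $\mathbb R^n$ for which
$$\|g\|_X:=\sup_\alpha\frac{\|D^\alpha g\|_\infty}{2^{|\alpha|}M_{|\alpha|}}<\infty .$$
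The next lemma is classical in substance; compare [9] for (ii).

**Lemma 2.1** *Assume that $C^M$ is not quasianalytic.*

*(i) If $O$ is open and bounded and $\varepsilon>0$, there is $\chi\in X$ with $0\le\chi\le1$, $\{\chi>0\}=O$ and $\int_O(1-\chi)\le\varepsilon$.*

*(ii) If $u\in X$ has compact support in $\Omega$, then $y_u\in C^M(\Omega)$.*

**Proof.** (i) Let $(a_l)$ be positive, nonincreasing and summable. By [11, Theorem 1.3.5] there is a smooth probability density supported in $[0,\sum a_l]$ whose $l$-th derivative is bounded by $2^l/(a_0\cdots a_l)$. Take $a_l=M_{l-1}/M_l$ for $l\ge l_0$ and $a_l=a_{l_0}$ for $l<l_0$. Then $\sum a_l\to0$ as $l_0\to\infty$. Tensor products give mollifiers in $X$ with arbitrarily small support.

Mollifying the indicator functions of an exhaustion of $O$, we obtain cutoff functions in $X$. A convex combination of them, with suitable rapidly decreasing positive weights, has the required properties.

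(ii) The function $y=y_u$ is smooth in $\Omega$, and analytic outside $\operatorname{supp}u$ by analytic elliptic regularity [9]. Fix an open set $O$ with $\operatorname{supp}u\subset O\Subset\Omega$, and put $b_l:=M_l^{-1}\max_{|\alpha|=l}\sup_O|D^\alpha y|$.

Differentiate the state equation, and apply the maximum principle for $-\Delta+\phi'(y)$ on $O$. The boundary values are controlled by analyticity. Faà di Bruno's formula and the supermultiplicativity of $M_l/l!$ give, for some $R$ and all $l\ge1$,
$$b_l\le R^l+\sum_{j\ge2}R^j\sum_{l_1+\dots+l_j=l,\ l_i\ge1}b_{l_1}\cdots b_{l_j}.$$
By induction, $b_l$ is at most the $l$-th Taylor coefficient of the analytic solution of
$$Y(x)=\frac{Rx}{1-Rx}+\frac{R^2Y(x)^2}{1-RY(x)},\qquad Y(0)=0.$$
Hence $b_l$ grows at most geometrically. ■

## 3 Quasianalytic targets

The first and second derivatives of an $H^2_{loc}$ function vanish a.e. on each of its level sets. For a smooth function this holds for all derivatives. Therefore a quasianalytic function on a connected open set is zero as soon as it vanishes on a set of positive measure.

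The same conclusion holds for a vector valued $U\in C^2$ that satisfies $|\Delta U|\le C|U|$ locally. We recall the argument of [8]. On balls $B_r$ centered at a density point of $\{U=0\}$, the inequalities of Hölder, Sobolev–Poincaré and Caccioppoli give
$$\int_{B_r}|U|^2\le o(r^2)\int_{B_r}|\nabla U|^2\le o(1)\int_{B_{2r}}|U|^2.$$
Thus $U$ vanishes to infinite order at that point, and $U=0$ by Aronszajn's theorem [1].

**Theorem 3.1** *Let $C^M$ be quasianalytic, $\bar\tau\in L^2(\Omega)\cap C^M(\Omega)$, and let $\bar u$ be stationary. Then either $\bar p\equiv0$, or the set where $-\bar p/N\in\{a,b\}$ has measure zero. In both cases (2.3) implies (2.4).*

**Proof.** If $\bar p\equiv0$, then $Q(v)\ge N\|v\|_2^2$ for all $v$. In the second case $C(\bar u)=V(\bar u)$. So only the alternative has to be proved.

Assume that $Z:=\{\omega\in\Omega;\ \bar p(\omega)=-Nc\}$ has positive measure, for a finite $c\in\{a,b\}$. We show that $Z=\Omega$; the boundary condition then gives $\bar p\equiv0$. By interior regularity, $\bar y$ and $\bar p$ are $C^2$ in $\Omega$. Set
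$$\psi(y):=y+Nc\,\phi'(y).$$
This analytic function is not constant, because $\phi'\ge0$ on $\mathbb R$. By (2.1) and (2.2),
$$\bar u=c\quad\text{and}\quad\bar\tau=\psi(\bar y)\qquad\text{a.e. on }Z. \tag{3.5}$$

*Step 1.* Let $O\subset\Omega$ be open and connected, and let $Y\in C^M(O)$ coincide with $\bar y$ on a subset of $Z\cap O$ of positive measure. We claim that $O\subset Z$.

The functions $\psi(Y)-\bar\tau$ and $-\Delta Y+\phi(Y)-c$ belong to $C^M(O)$ and vanish on a set of positive measure, hence on $O$. Therefore $U:=(\bar y-Y,\ \bar p+Nc)$ satisfies
$$\Delta U_1=\phi(\bar y)-\phi(Y)-(\bar u-c),\qquad \Delta U_2=\phi'(\bar y)U_2-\psi(\bar y)+\psi(Y).$$
By (2.2), $|\bar u-c|\le|U_2|/N$. Hence $|\Delta U|\le C|U|$ locally, and $U=0$ on $O$.

*Step 2.* If $\bar\tau$ is constant, (3.5) shows that $\bar y$ is constant on a subset of $Z$ of positive measure. Step 1, with $O=\Omega$, then ends the proof. From now on $\bar\tau$ is not constant, so that its level sets are null.

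Let $Z'\subset Z$ be the set of points of $\Omega$ all of whose neighborhoods meet $Z$ in positive measure. Then $|Z\setminus Z'|=0$, and $\bar\tau=\psi(\bar y)$ on $Z'$. Let $\mathcal V$ be the finite set of zeros of $\psi'$ in $\bar y(\bar\Omega)$.

If $\omega\in Z'$ and $\bar y(\omega)\notin\mathcal V$, step 1 applies near $\omega$ with $Y=\psi^{-1}\circ\bar\tau$. So $\omega$ lies in the interior $Z^\circ$ of $Z$. Almost every point of $Z$ is of this kind, whence $Z^\circ\neq\emptyset$. Moreover, on $\Xi:=\Omega\cap\partial Z^\circ\subset Z'$ the state takes its values in $\mathcal V$. In particular $\bar\tau$ is locally constant on $\Xi$. As $\Omega$ is connected, it remains to show that $\Xi$ is empty.

*Step 3.* Suppose not. At each point, $\bar\tau$ has a nonzero derivative of some least order $\nu\ge1$. Choose $\omega_*\in\Xi$ at which $\nu$ is minimal over $\Xi$. Let $\sigma$ be a derivative of order $\nu-1$ of $\bar\tau-\bar\tau(\omega_*)$ with $\nabla\sigma(\omega_*)\ne0$. Near $\omega_*$, $\sigma$ vanishes on $\Xi$.

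Take $\sigma$ as the first of a system of $C^M$ coordinates on a small box around $\omega_*$. Each half box $\{\pm\sigma>0\}$ either lies in $Z^\circ$ or misses its closure. Exactly one of them lies in $Z^\circ$, because $Z$ is closed in $\Omega$ and $\omega_*\in\Xi$. We may assume that it is $\{\sigma>0\}$. Then $\{\sigma=0\}\subset\Xi$, and by minimality of $\nu$,
$$\bar\tau-\bar\tau(\omega_*)=\sigma^\nu\tau_1,\qquad \tau_1\in C^M,\quad\tau_1(\omega_*)\ne0 .$$

Near $y_*:=\bar y(\omega_*)$ write $\psi-\psi(y_*)=\pm\theta^j$, where $\theta$ is an analytic diffeomorphism vanishing at $y_*$. After shrinking the box, (3.5) yields
$$\bar y=\theta^{-1}(\sigma^e\tau_2)\quad\text{on }\{\sigma>0\},\qquad e:=\nu/j,$$
where $\tau_2=\pm|\tau_1|^{1/j}\in C^M$ does not vanish.

If $e\ne1$, differentiation shows that $|\Delta\bar y|$ has exact order $\sigma^{e-2}$ as $\sigma\downarrow0$. On the other hand, $\Delta\bar y=\phi(y_*)-c+O(\sigma^e)$ by the state equation. Hence $e\in\{1,2\}$. So $Y:=\theta^{-1}(\sigma^e\tau_2)$ is of class $C^M$ on the whole box. Step 1 gives $\omega_*\in Z^\circ$, a contradiction. ■

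## 4 Beyond quasianalyticity: prescribing the limit points

**Theorem 4.1** *Assume that $\phi(0)=0<\phi''(0)$ and that $C^M$ is not quasianalytic. Let $m\ge1$, with $m=1$ if $n=1$. Let $a=0$, let $N$ be small enough, and then let $b>0$ be small enough.*

*For every continuum $\Gamma\subset\mathbb R^m$ there exist a target $\bar\tau\in C^M(\Omega)\cap C(\bar\Omega)$ and a nonempty, relatively open subset $\mathcal E$ of a closed subspace of codimension $m$ of $L^2(\Omega)$, such that for each $\eta\in\mathcal E$ and some $t_*>0$:*

*(i) For $0\le t\le t_*$, problem $(P_{\bar\tau+t\eta})$ has a unique solution $u_t$, and $t\mapsto u_t$ is Lipschitz from $[0,t_*]$ into $L^2(\Omega)$.*

*(ii) The cone condition holds at $u_0$, and the subspace condition holds at $u_t$ for $0<t\le t_*$.*

*(iii) $\mathcal D$ is bi-Lipschitz homeomorphic to $\Gamma$.*

*The same is true with (iii) replaced by*

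*(iii′) $\mathcal D=S(SP)$, and this is a convex set of dimension $m$.*

The set $\mathcal E$ contains polynomials, since these are dense in every closed subspace of finite codimension.

The proof has two ingredients. We first make the Hessian semidefinite on $V(\bar u)$, with a kernel that meets the critical cone only at $0$. We then give $\bar u$ very flat zeros at $m+1$ points. The perturbed control vanishes on small sets around these points, and the ratios of their volumes select a solution of $(SP)$. These ratios can be prescribed as $t\downarrow0$.

### 4.1 A degenerate Hessian

Fix distinct points $\omega_0,\dots,\omega_m\in\Omega$. Let $g_i\in L^2(\Omega)$ be the Green function of $-\Delta+\phi'(0)$ with pole $\omega_i$.

**Lemma 4.1** *There is a linear map $\Theta\mapsto V_\Theta$, from the symmetric matrices of order $m+1$ to the polynomials, such that $\int_\Omega V_\Theta\, g_ig_j=\Theta_{ij}$.*

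**Proof.** By duality, it suffices to show that a symmetric matrix $(c_{ij})$ with $\sum c_{ij}g_ig_j=0$ is zero. For $m=1$ this holds because $g_0/g_1$ takes infinitely many values.

Let $n\in\{2,3\}$. The function $g_i$ is analytic off $\omega_i$. Near $\omega_i$ it is asymptotic to a positive multiple of $-\log|\omega-\omega_i|$ or of $|\omega-\omega_i|^{-1}$. The leading singularity gives $c_{ii}=0$. Thus $g_if_1$ coincides near $\omega_i$ with an analytic function, where $f_1:=\sum_{j\ne i}c_{ij}g_j$.

Suppose that $f_1$ is not identically zero near $\omega_i$. On some line through $\omega_i$, with coordinate $s$, the function $g_i$ is then a quotient of analytic functions. It is therefore asymptotic, on both sides of $0$, to $cs^l$ with $l\in\mathbb Z$. Neither $-\log|s|$ nor $1/|s|$ has this form. So $f_1=0$ by analytic continuation, and its singularities give $c_{ij}=0$. ■

Let $P$ be the orthogonal projection of $\mathbb R^{m+1}$ onto the vectors with zero sum. Let $\mathcal B$ be the set of symmetric matrices $\Theta=P\Theta P$ with $\|\Theta-P\|\le1$. Fix $\kappa>0$ such that $\kappa|V_\Theta|\le1/2$ on $\Omega$ for all $\Theta\in\mathcal B$.

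For small $N$, let $G_i$ be the open ball with center $\omega_i$ and volume $\gamma:=N/\kappa$. In $G_i$ take two disjoint closed balls $U_i$ and $B_i$ of volume $5^{-n}\gamma$, with $U_i$ centered at $\omega_i$. Write $G$, $U$, $B$ for the unions over $i$, and set $A:=\Omega\setminus\bar G$. Elements of $L^2(G)$ are extended by zero. Let $\chi$ be given by Lemma 2.1(i) for $O=A$ and $\varepsilon=N$.

Let $b\le1$. A *reference control* is a nonnegative $\bar u\in X$, with $\|\bar u\|_X\le b/2$, that is positive a.e. on $G\setminus B$ and zero outside this set. Given such a control, its state $\bar y$, and $\Theta\in\mathcal B$, define
$$\mu:=\frac{\chi\,(1+\kappa V_\Theta)}{\phi''(0)},\qquad \bar p:=\mu-N\bar u,\qquad\bar\tau:=\bar y+\Delta\bar p-\phi'(\bar y)\bar p. \tag{4.6}$$
By Lemma 2.1(ii), $\bar\tau\in C^M(\Omega)\cap C(\bar\Omega)$. The control $\bar u$ is stationary for $\bar\tau$, with adjoint state $\bar p$ and gradient $\mu$. Furthermore
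$$V(\bar u)=L^2(G),\qquad C(\bar u)=\{v\in L^2(G);\ v\ge0\text{ on }B\}.$$

In the next lemma an approximate multiple eigenvalue is made exact by a topological argument, an idea taken from [7].

**Lemma 4.2** *There is $c_0\in(0,1]$ such that, for $N$ small enough and any reference control, some $\Theta\in\mathcal B$ has the following properties.*

*(i) $Q\ge0$ on $L^2(G)$, and its kernel $\mathcal N=\{k\in L^2(G);\ k=Tk\text{ on }G\}$ has dimension $m$.*

*(ii) For $k\in\mathcal N$, we have $\|k\|_\infty\le2m\max_B(-k)$ and $\|k\|_\infty\le2\max_i|k(\omega_i)|$. The map $k\mapsto(k(\omega_i))_i$ is a bijection from $\mathcal N$ onto $\beta^\perp$, for some $\beta\in[1,2]^{m+1}$.*

*(iii) $Q(v)\ge c_0N\|v\|_2^2$ on $C(\bar u)$.*

**Proof.** Here $o(1)$ refers to $N\to0$, and is uniform in $\bar u$ and $\Theta$.

*Step 1.* Since $|G|\to0$ and $\phi(0)=0$, we have $\|\bar y\|_\infty=o(1)$. By (4.6), $W$ is uniformly bounded and $\|W+\kappa V_\Theta\|_1=o(1)$. The embedding of $H^2(\Omega)$ in $C^{0,1/2}(\bar\Omega)$ gives, for $z\in L^2(\Omega)$,
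$$L^{-1}z=\langle g_i,z\rangle+o(1)\|z\|_2\quad\text{uniformly on }G_i.$$
Let $v\in L^2(G)$ have mean value $\xi_i$ on $G_i$. By duality,
$$\Big\|\gamma^{-1}L^{-1}v-\sum_j\xi_jg_j\Big\|_2=o(1)\,\gamma^{-1/2}\|v\|_2.$$
We have $|\xi|\le\gamma^{-1/2}\|v\|_2$ and $Tv=-\kappa^{-1}L^{-1}(W\gamma^{-1}L^{-1}v)$. It follows that
$$Tv=(\Theta\xi)_i+o(1)\,\gamma^{-1/2}\|v\|_2\quad\text{uniformly on }G_i. \tag{4.7}$$

*Step 2.* Let $\mathcal N_0\subset L^2(G)$ be the space of functions that are constant on each $G_i$ and have zero integral. We identify it with the range of $P$. By (4.7), the operator of $Q/N$ on $L^2(G)=\mathcal N_0\oplus\mathcal N_0^\perp$ is $\operatorname{diag}(P-\Theta,I)+o(1)$.

Its Schur complement on $\mathcal N_0$ is $\Sigma(\Theta)=P-\Theta+o(1)$, and is continuous in $\Theta$. By Brouwer's theorem, $\Theta\mapsto\Theta+\Sigma(\Theta)$ has a fixed point in $\mathcal B$. At this point $\Sigma(\Theta)=0$, which proves (i), and $\Theta=P+o(1)$.

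*Step 3.* By (4.7), each $k\in\mathcal N$ differs from an element of $\mathcal N_0$ by $o(1)\|k\|_\infty$, uniformly on $G$. A vector $\zeta\in\mathbb R^{m+1}$ with zero sum satisfies $\max|\zeta_i|\le m\max(-\zeta_i)$. This gives the two inequalities of (ii). It also shows that the image of $\mathcal N$ is a hyperplane close to the range of $P$, whence the existence of $\beta$.

Finally, let $v\in C(\bar u)$, and let $\hat v$ be its projection on $\mathcal N_0$. Then $Q(v)/N=\|v-\hat v\|_2^2+o(1)\|v\|_2^2$. On some $B_i$ we have $\hat v\le-\|\hat v\|_\infty/m$ and $v\ge0$. Hence $\|\hat v\|_2^2\le5^n(m+1)m^2\|v-\hat v\|_2^2$, and (iii) follows. ■

From now on $N$ is fixed and $\Theta$ is chosen by this lemma. Split $w\in L^2(\Omega)$ into its restrictions $w_G$ and $w_A$. Since $T$ is bounded from $L^2(\Omega)$ into $L^\infty(\Omega)$,
$$Q(w)\ge Q(w_G)+N\|w_A\|_2^2-C\|w\|_2\|w_A\|_1. \tag{4.8}$$

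**Lemma 4.3** *If $b$ is small enough, every reference control satisfies*
$$F(u,\bar\tau)\ge F(\bar u,\bar\tau)+\tfrac18c_0N\|u-\bar u\|_2^2\qquad\text{whenever }0\le u\le b .$$

**Proof.** The targets (4.6) are bounded in $L^2(\Omega)$ uniformly in $b$, $\bar u$ and $\Theta$, so the constants below do not depend on these. Let $v:=u-\bar u$. Then $v_G\in C(\bar u)$ and $v_A\ge0$. By Taylor's formula, (4.8) and Lemma 4.2(iii),
$$F(u,\bar\tau)-F(\bar u,\bar\tau)\ge\langle\mu,v_A\rangle+\tfrac12c_0N\|v\|_2^2-C\|v\|_2\|v_A\|_1-C\|v\|_2^3.$$
For $\delta>0$ we have
$$\|v_A\|_1\le|A\cap\{\chi<\delta\}|^{1/2}\|v\|_2+C\delta^{-1}\langle\mu,v_A\rangle.$$
Fix $\delta$ so that the first term on the right costs at most $\frac14c_0N\|v\|_2^2$. Since $\|v\|_2\le b|\Omega|^{1/2}$, the remaining errors are absorbed when $b$ is small. ■

### 4.2 Choice of the control and of the directions

Fix $b$ as in Lemma 4.3. Let $\Lambda$ be a continuum, to be specified later, in the open simplex
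$$\mathcal S:=\Big\{\lambda\in\mathbb R^{m+1};\ \lambda_i>0,\ \sum\lambda_i=1\Big\}.$$
There is a sequence $\lambda^j$ in the convex hull of $\Lambda$, with $|\lambda^{j+1}-\lambda^j|=o(1/j)$, whose set of limit points is $\Lambda$. Indeed, by connectedness, $\Lambda$ contains for each $l$ a $1/l$-dense finite chain, with steps at most $1/l$, that starts and ends at a fixed point. Follow these chains one after the other by a polygonal curve $\zeta$ defined on $[0,\infty)$, with speed at most 1, and set $\lambda^j:=\zeta(\log\log j)$.

Let $E_j$ be the union over $i$ of the open balls with center $\omega_i$ and volume $\lambda^j_i/j$. For $j\ge j_0$, with $j_0$ large, we have $\bar E_{j+1}\subset E_j\subset U$ and $|E_j|=1/j$. Set
$$O_{j_0-1}:=G\setminus(B\cup\bar E_{j_0}),\qquad O_j:=E_j\setminus\bar E_{j+1}\quad(j\ge j_0).$$
We take $\bar u:=\sum_{j\ge j_0-1}\chi_j$, where $\chi_j\in X$ is nonnegative, $\{\chi_j>0\}=O_j$, and $\|\chi_j\|_X\le2^{-j-2}b$. This is a reference control.

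The functions $\chi_j$ are chosen inductively by Lemma 2.1(i), together with decreasing numbers $t_j\in(0,j^{-3}]$, $j\ge j_0$. Once the $\chi_l$ with $l<j$ are known, $\bar u+\chi$ is known and positive a.e. on $\Omega\setminus(B\cup E_j)$. We can therefore choose first $t_j$, and then $\chi_j$, so that
$$\big|\{\omega\in\Omega\setminus(B\cup E_j);\ \bar u+\chi\le\sqrt{t_j}\}\big|\le j^{-3},\qquad \chi_j\le t_j^2. \tag{4.9}$$
Lemma 4.2 and (4.6) now determine $\bar\tau$, $\mathcal N$ and $\beta$.

Let $v_*\in C_c^\infty(G)$ be equal to $1$ on $B$ and to $-3m\beta_i$ on $U_i$. Consider the equation
$$v_0=Tv_0+f\ \text{ on }G,\qquad v_0\in L^2(G). \tag{4.10}$$
By the Fredholm alternative, it is solvable exactly when $\eta$ belongs to $(L^{-1}\mathcal N)^\perp$, a subspace of codimension $m$. A solution can be chosen to depend continuously on $\eta$ in the uniform norm. For $\eta_*:=NLv_*+WL^{-1}v_*$, the function $v_*$ is a solution.

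Let $\varepsilon_m\in(0,1/8]$ be a number depending only on $m$, to be fixed below. We take for $\mathcal E$ an open neighborhood of $\eta_*$ in $(L^{-1}\mathcal N)^\perp$ on which (4.10) has a solution with $\|v_0-v_*\|_\infty\le\varepsilon_m$.

Fix $\eta\in\mathcal E$ and such a $v_0$. On $L^2(G)$, the cost of $(SP)$ equals $Q(v-v_0)$ up to a constant, and $v_0\ge7/8$ on $B$. Therefore
$$S(SP)=\{v\in v_0+\mathcal N;\ v\ge0\text{ on }B\},$$
which is a convex set of dimension $m$. By Lemma 4.2(ii), its elements satisfy $\|v-v_0\|_\infty\le9m/4$. Hence
$$-9m\le v\le-m/2\quad\text{on }U,\qquad\forall v\in S(SP). \tag{4.11}$$

### 4.3 The perturbed problems

Let $u_t$ be any solution of $(P_{\bar\tau+t\eta})$, with $t>0$ small. All estimates below are uniform with respect to this choice. Comparing $u_t$ with $\bar u$ and using Lemma 4.3, we get
$$\tfrac18c_0N\|u_t-\bar u\|_2^2\le t\langle\eta,y_{u_t}-\bar y\rangle\le Ct\|u_t-\bar u\|_2.$$
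So $v_t=(u_t-\bar u)/t$ is bounded in $L^2(\Omega)$.

Set $q:=-\bar p/N=\bar u-\mu/N$, and define $h_t$ by $-p(u_t,\bar\tau+t\eta)/N=q+th_t$. Taylor's formula with integral remainder gives
$$h_t=Tv_t+f+R(t,v_t), \tag{4.12}$$
where, for $v,v'$ bounded and $0<t'\le t$,
$$\|R(t,v)\|_\infty\le Ct,\qquad\|R(t,v)-R(t',v')\|_\infty\le C\,(t-t'+t\|v-v'\|_2). \tag{4.13}$$
In particular $\|h_t\|_\infty\le C_1$. Since $q\le b/2$, the upper bound is inactive, and (2.2) becomes
$$v_t=\pi_t(h_t),\qquad \pi_t(h):=(q/t+h)_+-(q/t)_+ .$$

By Theorem 2.1, every sequence $t\downarrow0$ has a subsequence along which $v_t\to v\in S(SP)$. Along it $h_t\to Tv+f$ uniformly, and $Tv+f=v$ on $G$. By (4.11), it follows that $h_t\le-1/4$ on $U$ for all small $t$.

Let $j=j(t)$ be defined by $t_{j+1}<t\le t_j$, so that $t\le j^{-3}$. Set
$$Z_t:=\{\omega\in\Omega\setminus B;\ |q(\omega)|\le C_1t\}.$$
Since $\bar u+\chi\le C|q|$, relation (4.9) implies, for small $t$,
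$$0\le q\le t^2\ \text{ on }E_{j+1},\qquad |Z_t\setminus E_j|\le j^{-3}. \tag{4.14}$$
Consequently $q+th_t<0$, and $u_t=0$, on $E_{j+1}$ and on $A\setminus Z_t$.

**Lemma 4.4** *For small $t$, every $w\in L^2(\Omega)$ that vanishes on $A\setminus Z_t$ satisfies*
$$\|w\|_2^2\le Cj\Big(Q(w)+\int_{E_{j+1}}w^2\Big).$$

**Proof.** Write $w_G=k+w'$, with $k\in\mathcal N$ and $w'\perp\mathcal N$. By Lemma 4.2(i) and the compactness of $T$, the form $Q$ is coercive on the orthogonal complement of $\mathcal N$ in $L^2(G)$. By (4.14), $\|w_A\|_1\le j^{-3/2}\|w\|_2$. Thus (4.8) gives, for some $c\in(0,1]$,
$$Q(w)\ge c\,(\|w'\|_2^2+\|w_A\|_2^2)-Cj^{-3/2}\|w\|_2^2.$$
The elements of the finite dimensional space $\mathcal N$ are continuous on $G$ and are determined by their values at the $\omega_i$. The numbers $\lambda_i^j$ are bounded away from zero. Hence, for large $j$,
$$\|k\|_2^2\le Cj\int_{E_{j+1}}k^2\le2Cj\Big(\int_{E_{j+1}}w^2+\|w'\|_2^2\Big).$$
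Combining the two inequalities, we obtain the result up to a term $Cj^{-1/2}\|w\|_2^2$, which is absorbed. ■

**Proof of Theorem 4.1.** *Step 1: second order conditions.* The cone condition at $\bar u$ is Lemma 4.2(iii). For $t>0$, the elements of $V(u_t)$ vanish on $E_{j+1}$ and on $A\setminus Z_t$. By Lemma 4.4, $Q(w)\ge\|w\|_2^2/(Cj)$ on this space. The Hessian at $(u_t,\bar\tau+t\eta)$ differs from $Q$ by $O(t)=O(j^{-3})$. This proves (ii).

*Step 2: uniqueness and Lipschitz continuity.* Take any solutions for $t$ and $t'$, where $t/2\le t'\le t$. Set
$$\delta:=(t-t')/t,\qquad w:=v_t-v_{t'},\qquad d:=h_t-h_{t'}.$$
Then $w=\vartheta d+e$, where $\vartheta d=\pi_t(h_t)-\pi_t(h_{t'})$ with $0\le\vartheta\le1$, and $e:=\pi_t(h_{t'})-\pi_{t'}(h_{t'})$.

The function $e$ vanishes on $B$ and where $|q|>C_1t$. On $Z_t$, whose measure is at most $2/j$, we have $|e|\le|q|(1/t'-1/t)\le2C_1\delta$. Moreover $w=e$ on $E_{j+1}$, and $w=0$ on $A\setminus Z_t$. By (4.12) and (4.13),
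$$\|d-Tw\|_\infty\le Ct(\|w\|_2+\delta),\qquad\|d\|_\infty\le C(\|w\|_2+\delta).$$
Pointwise,
$$w(w-d)=\vartheta(\vartheta-1)d^2+(2\vartheta-1)de+e^2\le|e|(|d|+|e|).$$
Integrating, we obtain
$$Q(w)+\int_{E_{j+1}}w^2\le C\,(\delta/j+t\|w\|_2)(\|w\|_2+\delta).$$
Lemma 4.4 and $jt\le j^{-2}$ now give $\|w\|_2\le C\delta$ for small $t$.

The case $t'=t$ proves uniqueness. In general,
$$\|u_t-u_{t'}\|_2\le(t-t')\|v_t\|_2+t'\|w\|_2\le C(t-t').$$
By subdivision this extends to all $0<t'\le t\le t_*$. Lemma 4.3 and the boundedness of $v_t$ cover $t'=0$. This proves (i).

*Step 3: selection of the limit.* For $\lambda\in\mathcal S$, let $\Psi(\lambda)$ be the solution of
$$\operatorname*{Min}_v\ \sum_i\lambda_i\,v(\omega_i)^2;\qquad v\in S(SP). \tag{4.15}$$
It exists and is unique by Lemma 4.2(ii). We claim that $\mathcal D=\Psi(\Lambda)$. By compactness, it suffices to prove that $v=\Psi(\lambda)$ whenever $v_t\to v$ and $\lambda^{j(t)}\to\lambda$ along a sequence $t\downarrow0$.

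On $G$ we have $r_t:=v_t-h_t=(-q/t-h_t)_+$. Take the scalar product of (4.12) with $k\in\mathcal N$. Since $\langle f,k\rangle=0$, $Tk=k$ on $G$, and $\int_A|v_t|\le C_1j^{-3}$, we get
$$\int_Gr_tk=O(j^{-3}).$$
The function $r_t$ is bounded by $C_1$ and vanishes on $G\setminus(B\cup Z_t)$. On $E_{j+1}$ it equals $-h_t+O(t)$. Also $|Z_t\setminus E_{j+1}|=O(j^{-2})$. Therefore
$$j\int_Br_tk=j\int_{E_{j+1}}h_tk+o(1)\ \longrightarrow\ \sum_i\lambda_i\,v(\omega_i)k(\omega_i). \tag{4.16}$$

Let $v'\in S(SP)$ be positive on $B$, and take $k:=v'-v$. At the points of $B$ where $r_t>0$ we have $h_t<0$. Since $h_t\to v$ uniformly on $G$, it follows that $k>0$ at these points for small $t$. So (4.16) gives
$$\sum_i\lambda_i\,v(\omega_i)\,(v'-v)(\omega_i)\ge0.$$
Replacing $v'$ by $(1-\varepsilon)v'+\varepsilon v_0$ and letting $\varepsilon\downarrow0$, we extend this inequality to all $v'\in S(SP)$. It is the optimality condition of (4.15), and the claim follows.

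*Step 4: choice of $\Lambda$.* The minimizer $\Psi_0(\lambda)$ of the cost in (4.15) over the affine space $v_0+\mathcal N$ is given by
$$\Psi_0(\lambda)(\omega_i)=\frac{\beta_i/\lambda_i}{\sum_l\beta_l^2/\lambda_l}\ \sum_l\beta_l\,v_0(\omega_l).$$
The map $\Psi_0$ is a diffeomorphism from $\mathcal S$ onto $\{v\in v_0+\mathcal N;\ v(\omega_i)<0\ \forall i\}$. Its inverse takes $\lambda_i$ proportional to $\beta_i/|v(\omega_i)|$. We have $\Psi(\lambda)=\Psi_0(\lambda)$ whenever the latter is nonnegative on $B$.

If $v_0=v_*$ and $\lambda$ is the barycenter of $\mathcal S$, then $\Psi_0(\lambda)=v_0$. We can thus fix $\varepsilon_m$, uniformly in $\beta\in[1,2]^{m+1}$, so that $|(\Psi_0(\lambda)-v_0)(\omega_i)|\le1/4$ for all $i$ whenever $\lambda$ is within $\varepsilon_m$ of the barycenter and $\|v_0-v_*\|_\infty\le\varepsilon_m$. For such $\lambda$, Lemma 4.2(ii) gives $\Psi_0(\lambda)\ge7/8-1/2>0$ on $B$. Take for $\Lambda$ an affine copy of $\Gamma$ in this neighborhood of the barycenter. Then $\mathcal D=\Psi_0(\Lambda)$, which proves (iii).

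For (iii′), take $\Lambda:=\{\lambda\in\mathcal S;\ \lambda_i\le36\lambda_l\ \forall i,l\}$. By (4.11), $\Psi_0^{-1}(S(SP))\subset\Lambda$. Hence $\Psi(\Lambda)=S(SP)$.

Both choices of $\Lambda$ depend only on $m$ and $\Gamma$, so they can be made before $\bar u$ is constructed. ■

**Corollary 4.1** *Assume that $\phi(0)=0<\phi''(0)$. The following statements are equivalent, where (ii) and (iii) are understood for all $N$, $a<b$ and $\bar\tau\in L^2(\Omega)\cap C^M(\Omega)$:*

*(i) $C^M$ is quasianalytic.*

*(ii) At every stationary control, (2.3) implies (2.4).*

*(iii) Every path issued from a solution satisfying (2.3) has a right derivative at $0$.*

**Proof.** Theorem 3.1 gives (i) ⇒ (ii), and Proposition 2.1 gives (ii) ⇒ (iii). If (i) fails, Theorem 4.1 with $m=1$ and $\Gamma=[0,1]$ contradicts (iii). ■

**Remark.** By (iii′), the set $S(SP)$ in Theorem 2.1 cannot in general be replaced by a smaller one. By (iii), Proposition 2.1 lists all the restrictions on the bi-Lipschitz type of $\mathcal D$ when $n=2,3$. For $n=1$ we have realized only points and segments.

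The codimension of the set of bad directions is also optimal. The function
$$\eta\mapsto\sup_{v\in C(\bar u)}\big(2\langle\eta,L^{-1}v\rangle-Q(v)\big)$$
is convex and continuous under (2.3), and $2L^{-1}v$ is a subgradient for each $v\in S(SP)$. So $(SP)$ has a unique solution wherever this function is Gâteaux differentiable. By [18], the points where a continuous convex function on a separable Banach space is not Gâteaux differentiable lie in countably many Lipschitz hypersurfaces. Theorem 4.1 with $m=1$ produces an open piece of a hyperplane of bad directions.
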